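# Distance Travelled in Constrained Optimal Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the agents move when a network of $N$ single integrators runs the constrained optimal consensus protocol of Adibzadeh, Zamani, Suratgar and Menhaj. For strongly convex costs and convex constraints, the mean distance travelled is $O(\sqrt{\log N})$, uniformly in the graph, its weights, the coupling gain and the dimension. Every individual agent travels $O(\log N)$ if the gain is high or the equilibrium multipliers are bounded, and $O(\log^{3/2}N)$ in all cases. For scalar agents with arbitrary convex costs, whose constraints are absent or enforced by projection, the total distance is at most $1+60\ln N$ times the total straight-line distance. Examples attain each of these orders except $\log^{3/2}N$. The proofs rest on a bound for the total variation in time of a graph heat kernel and on an approximate maximum principle for whole trajectories.

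## 1 Introduction

In optimal consensus, networked agents seek a common point that minimizes the sum of their costs under local constraints. The protocols of [18,19] enforce agreement through multipliers that neighbors exchange. The paper [1] dispenses with this exchange: each agent runs its own primal-dual dynamics and is coupled to its neighbors through relative positions only. One advantage claimed in [1] is that the agents follow less tangled paths and so spend less energy. The evidence is a simulation with four agents. This suggests a question: *how long can these paths be in a large network?*

The convergence theory of primal-dual dynamics [8,9,13] does not answer it. A convergent optimization flow can have infinite length [17], and length bounds deduced from convergence rates deteriorate with the gain and the conditioning of the graph. Path length has mainly been studied for gradient flows. The authors of [16] bounded it for convex functions by the initial error times a factor exponential or worse in the dimension. For strongly convex functions with condition number $\kappa$, the factor is $O(\sqrt\kappa)$ [3,10]. For quadratics in dimension $D$, the article [10] found the sharp order $\min\{\sqrt D,\sqrt{\log\kappa}\}$. For averaging over time-varying graphs, the motion was shown to be finite in [7,12], with bounds at least polynomial in $N$ where they are explicit.

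The present paper adds the following to this literature.

i) Uniformly in the weights, the bounds of [10] give $O(N)$ for one agent and $O(\sqrt N)$ for the mean, even for linear consensus without costs. We obtain the sharp orders $\log N$ and $\sqrt{\log N}$.

ii) We extend these bounds to the nonlinear, switching protocol of [1], which is not a gradient flow (Theorem 1). The bound on the mean is sharp without further conditions. The bound on the worst agent is sharp for high gain or bounded multipliers; otherwise a factor $\sqrt{\log N}$ remains open.

iii) For scalar agents without multipliers, we compare the motion with straight-line motion, assuming neither smoothness nor strong convexity (Theorem 2).

iv) We show that the heat kernel from any vertex of any weighted graph traces a curve of length $O(\log N)$ in $\ell^1$ (Proposition 1). The variation inequalities of [14] concern $q$-variation with $q>2$ in $L^p$ with $1<p<\infty$, and do not reach this endpoint.

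Section 2 states the problem and Section 3 proves the upper bounds. Section 4 gives matching examples and a comparison with multiplier exchange. Section 5 concludes.

## 2 Problem Formulation

Consider $N\ge2$ agents on a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Agent $i$ has a position $x_i\in\mathbb R^d$, a cost $f_i$, and a possibly empty vector of constraints $g_i(x_i)\le0$ with multipliers $\lambda_i\ge0$. Put $z_i=(x_i,\lambda_i)$ and $L_i=f_i+\lambda_i^\top g_i$. The protocol of [1], with gains $\alpha,\beta>0$, is

$$
\dot x_i=-\alpha\nabla_xL_i(z_i)-(Qx)_i,\qquad \dot\lambda_i=[g_i(x_i)]^+_{\lambda_i}. \tag{1}
$$

Here $(Qx)_i=\sum_jw_{ij}(x_i-x_j)$ with $w_{ij}=\beta a_{ij}$. Componentwise, $[g]^+_\lambda$ equals $g$ if $\lambda>0$ and $\max\{g,0\}$ if $\lambda=0$. We write $\gamma$ for the smallest positive eigenvalue of $Q$, which is proportional to $\beta$. Euclidean norms are denoted by $|\cdot|$ for one agent and by $\|\cdot\|$ for the network. Our object is the distance travelled,

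$$
\ell_i=\int_0^\infty|v_i(t)|\,dt,\qquad v_i=\dot x_i .
$$

It is also the $L^1$ norm of the control input of agent $i$.

*Assumption 1.* (i) Each $f_i$ is $m$-strongly convex, each component of $g_i$ is convex, and all are $C^2$. (ii) Initially $|x_i(0)|\le r$ and $|\lambda_i(0)|\le M$. On the ball $|x|\le r+1$, the maps $f_i,g_i$ and their first two derivatives have norm at most $M$.

*Assumption 2.* (Slater's condition) There is a point, chosen as the origin, at which every component of every $g_i$ is at most $-\delta<0$.

Throughout, $C$ denotes constants that depend only on $\alpha,m,M,r,\delta$. Replacing $(f_i,g_i,\lambda_i)$ by $(\alpha f_i,\sqrt\alpha\,g_i,\sqrt\alpha\,\lambda_i)$, we take $\alpha=1$ from now on.

System (1) is then the flow of the maximal monotone saddle operator of

$$
\mathbf L(x,\lambda)=\sum_iL_i(z_i)+\tfrac12\langle x,Qx\rangle,\qquad\lambda\ge0.
$$

By [5, Theorem 3.1], it has a unique solution on $[0,\infty)$. The solution is globally Lipschitz and satisfies (1) at every time in the sense of right derivatives. The distance between two solutions does not increase.

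**Lemma 1.** *System (1) has an equilibrium $z^*$, and*

$$
\max_i|x_i^*|\le C,\qquad \lambda^*_{\max}:=\max_i|\lambda_i^*|\le CN,\qquad \max_{i,j}|x_i^*-x_j^*|\le C\sqrt{N/\gamma}.
$$

*Proof.* Equilibria are the KKT points for minimizing $\sum_if_i(x_i)+\frac12\langle x,Qx\rangle$ subject to $g_i(x_i)\le0$. One exists by strong convexity and Slater's condition. Convexity and complementarity give

$$
\lambda_i^{*\top}Dg_i(x_i^*)x_i^*\ge\lambda_i^{*\top}\big(g_i(x_i^*)-g_i(0)\big)\ge\delta|\lambda_i^*|.
$$

Multiplying the equilibrium equation by $x_i^*$ therefore yields

$$
m|x_i^*|^2-M|x_i^*|+\delta|\lambda_i^*|+\langle x_i^*,(Qx^*)_i\rangle\le0 .
$$

The last term is nonnegative where $|x_i^*|$ is largest, so $|x_i^*|\le M/m$. Summing over $i$ gives $\delta\sum_i|\lambda_i^*|+\langle x^*,Qx^*\rangle\le NM^2/(4m)$, which implies the other two bounds. ∎

In particular, all solutions are bounded. For finite $\beta$, the equilibrium solves a penalized problem and need not be an exact consensus. Lemma 1 guarantees close agreement when $\gamma\gg N$, and we call $\gamma\ge N$ the *high-gain regime*.

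## 3 Main Results

We begin with the coupling term alone. The matrices $P_t=e^{-tQ}$ are symmetric and stochastic, with positive entries for $t>0$. Let $p_t^o=P_t\mathbf e_o$ be the law at time $t$ of the random walk with jump rates $w_{jk}$ started at $o$.

**Proposition 1.** *For every vertex $o$,*

$$
\text{(a)}\quad\int_0^\infty\|Qp_t^o\|_1\,dt\le30\ln N,\qquad\qquad\text{(b)}\quad t\,\|Qp_t^o\|_1\le\sqrt{\ln N}.
$$

*If $|x_j|\le r$ for all $j$, then*

$$
\text{(c)}\quad\frac1N\sum_o\int_0^\infty|(QP_tx)_o|\,dt\le r\sqrt{2\ln N}.
$$

Controlling heat kernel gradients by entropy production is a known device; see [2] and, closest to our use, the bound on electrical flows in [11]. It gives (b) and (c) directly. Part (a) needs more, because the weights may range over arbitrarily many time scales. We handle these scales through the excursions of the walk from $o$.

*Proof.* Write $p_t=p_t^o$. The entropy $H(t)=-\sum_jp_t(j)\ln p_t(j)$ increases from $0$ to $\ln N$, with

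$$
H'(t)=\sum_{\{j,k\}}w_{jk}\big(p_t(j)-p_t(k)\big)\big(\ln p_t(j)-\ln p_t(k)\big).
$$

For $a,b>0$ we have $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$. Hence, by Cauchy–Schwarz, any scalar or vector function $h$ on the vertices satisfies

$$
|(QP_th)_o|^2\le H'(t)\sum_{\{j,k\}}w_{jk}\frac{p_t(j)+p_t(k)}2\,|h_j-h_k|^2 . \tag{2}
$$

Take $h=P_tx$, sum over $o$, and use $\sum_op_t^o(j)=1$. Cauchy–Schwarz gives

$$
\sum_o\int_0^\infty|(QP_{2t}x)_o|\,dt\le\sqrt{N\ln N}\Big(\int_0^\infty\langle P_tx,QP_tx\rangle\,dt\Big)^{1/2}\le Nr\sqrt{\tfrac12\ln N}.
$$

This is (c), after the substitution $2t\to t$.

Next fix $T>0$, and put $\varphi(T)=\|Qp_T\|_1$ and $\sigma=\operatorname{sign}(Qp_T)$. For $0\le s\le T$, let $h_s=P_{T-s}\sigma$ and $V(s)=\sum_jp_s(j)h_s(j)^2\in[0,1]$. Then $(QP_sh_s)_o=\varphi(T)$, and differentiation gives

$$
V'(s)=\sum_{\{j,k\}}w_{jk}\big(p_s(j)+p_s(k)\big)\big(h_s(j)-h_s(k)\big)^2 .
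$$

Thus (2) reads $\varphi(T)\le\sqrt{H'(s)V'(s)/2}$. Integration over $[0,T]$ proves (b). Integration over $[T/12,T/4]$ gives

$$
\big(T\varphi(T)\big)^2\le18\,\big[H(T/4)-H(T/12)\big]\big[V(T/4)-V(T/12)\big]. \tag{3}
$$

Let $X$ be the walk from $o$, and let $\pi(s,t)$ be the probability that it avoids $o$ throughout $[s,t]$. The martingale $Y_s=h_s(X_s)$ satisfies $|Y_s|\le1$ and $\mathbb EY_s^2=V(s)$. Let $\theta$ be the first time in $[T/4,3T/4]$ at which $X$ is at $o$, or $3T/4$ if there is none. Optional stopping gives

$$
V(T/4)-V(T/12)\le\mathbb EY_\theta^2-Y_0^2=\mathbb E\big[Y_\theta(Y_\theta-Y_0)\big]\le\mathbb E|Y_\theta-Y_0| .
$$

If $X_\theta=o$, then $Y_\theta-Y_0=\langle p_{T-\theta}-p_T,\sigma\rangle$. Consequently

$$
V(T/4)-V(T/12)\le2\pi(T/4,3T/4)+\int_{T/4}^T\varphi(s)\,ds. \tag{4}
$$

We claim that

$$
\int_0^\infty\pi(T/4,3T/4)\,\frac{dT}T\le\iint_{0<s<t}\pi(s,t)\,\frac{ds\,dt}{t^2}=\ln N. \tag{5}
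$$

Let $[a,b)$ be a maximal interval that the walk spends away from $o$. The set of $T$ with $[T/4,3T/4]\subset[a,b)$ has $dT/T$-measure

$$
\Big(\ln\frac b{3a}\Big)_+\le\ln\frac ba-1+\frac ab=\iint_{a<s<t<b}\frac{ds\,dt}{t^2}.
$$

Summing over these intervals and taking expectations proves the inequality in (5).

For the equality, let $G=(\kappa I+Q)^{-1}$ with $\kappa>0$. By the strong Markov property, the hitting time of $o$ from $j$ has Laplace transform $G_{jo}/G_{oo}$. Conditioning on $X_s$ gives

$$
\iint_{0<s<t}\kappa^2e^{-\kappa t}\pi(s,t)\,ds\,dt=\sum_j\kappa G_{oj}\Big(1-\frac{G_{jo}}{G_{oo}}\Big)=1-\kappa\frac{(G^2)_{oo}}{G_{oo}}=\kappa\frac d{d\kappa}\ln(\kappa G_{oo}).
$$

Integrate against $d\kappa/\kappa$. Since $\kappa G_{oo}$ runs from $1/N$ to $1$, this proves (5).

Finally, $\Lambda=\int_0^\infty\varphi(T)\,dT$ is finite, as $\varphi$ decays exponentially. Integrate the square root of (3) against $dT/T$. Cauchy–Schwarz, (4) and (5) give

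$$
\Lambda^2\le18\ln3\cdot\ln N\,\big(2\ln N+\Lambda\ln4\big)\le40\ln^2N+28\,\Lambda\ln N .
$$

Hence $\Lambda\le30\ln N$. ∎

*Remark 1.* Suppose that $\dot x=-Qx+\eta(t)$ starts from consensus and $|\eta_j(t)|\le1$. By (a), every coupling input satisfies $|(Qx)_i|\le30\ln N$ at all times, however large the gain.

Proposition 1 controls (1) during an initial phase whose duration does not depend on the network.

**Lemma 2.** *Let $B=M(M+2)$ and $\tau=1/(2B)$. Then $|x_i|\le r+1$, $|\lambda_i|\le M+1$ and $|\dot\lambda_i|\le M$ on $[0,\tau]$. The lengths $\ell_i^0=\int_0^\tau|v_i|\,dt$ satisfy*

$$
\max_i\ell_i^0\le60r\ln N+C,\qquad\frac1N\sum_i\ell_i^0\le C\sqrt{\ln N}.
$$

*Moreover, $\max_i|v_i(\tau)|^2\le C\ln N$ and $\|v(\tau)\|^2\le CN$.*

*Proof.* Put $F_i=-\nabla_xL_i(z_i)$. As long as all $|x_i|\le r+1$ and $|\lambda_i|\le M+1$, we have $|\dot\lambda_i|\le M$, $|F_i|\le B$ and $|\dot F_i|\le B(1+|v_i|)$. Variation of constants then gives

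$$
|x_i(t)-(P_tx(0))_i|\le Bt. \tag{6}
$$

So these bounds persist on $[0,\tau]$. Since $v=F-Qx$ satisfies $\dot v=\dot F-Qv$,

$$
v(t)=-QP_{t-s}x(s)+P_{t-s}F(s)+\int_s^tP_{t-u}\dot F(u)\,du. \tag{7}
$$

Taking $s=0$ and integrating yields

$$
\ell_i^0\le\int_0^\infty|(QP_tx(0))_i|\,dt+B\tau+B\int_0^\tau\sum_j(P_u)_{ij}(\tau+\ell_j^0)\,du .
$$

Take the maximum or the mean over $i$, and absorb the terms $\ell_j^0$ using $B\tau=1/2$. Parts (a) and (c) of Proposition 1 give the two length bounds.

Now let $\|\cdot\|_*$ be either the maximum or the root mean square of the agents' norms. Then $\|QP_t\|_*\le c/t$, with $c=\sqrt{\ln N}$ by (b) in the first case, and $c=1$ by the spectral theorem in the second. Put $\Theta=\sup_{t\le\tau}t\|v(t)\|_*<\infty$. Formula (7) with $s=t/2$ gives

$$
\Theta\le2c(r+1)+\tfrac12+\tfrac12(\tau+\Theta).
$$

The velocity bounds follow. ∎

After time $\tau$, the multipliers can grow large, and (1) is no longer a small perturbation of linear consensus. We instead regard the whole trajectory of an agent as one vector in a Hilbert space. The next lemma adapts the sector inequality behind the $L^p$ analyticity of Markov semigroups [15]. From here on, $n=3+\ln N$.

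**Lemma 3.** *Let $S$ be a linear operator on a real Hilbert space $\mathcal H$ with $\|S\|\le n^{-1/2}$. Let $c>0$, $b\ge0$ and $u_1,\dots,u_N\in\mathcal H$ satisfy*

$$
c\|u_i\|^2+\langle u_i,(I+S)(Qu)_i\rangle\le b\qquad\text{for all }i .
$$

*Then $c\|u_i\|^2\le eb$ for all $i$.*

*Proof.* Let $J(u)=\|u\|^{2n-2}u$. Its derivative $A$ at $u$ is self-adjoint with spectrum in $[a,(2n-1)a]$, where $a=\|u\|^{2n-2}$. Thus $\|Ah\|^2+(2n-1)a^2\|h\|^2\le2na\langle Ah,h\rangle$, and so

$$
\langle Ah,h\rangle\ge\frac{\sqrt{2n-1}}n\|Ah\|\,\|h\|\ge n^{-1/2}\|Ah\|\,\|h\| .
$$

It follows that $\langle Ah,(I+S)h\rangle\ge0$. Integrating along the segment from $u_k$ to $u_j$, with $h=u_j-u_k$, we obtain

$$
\sum_i\langle J(u_i),(I+S)(Qu)_i\rangle=\sum_{\{j,k\}}w_{jk}\langle J(u_j)-J(u_k),(I+S)(u_j-u_k)\rangle\ge0 .
$$

Multiply the hypothesis by $\|u_i\|^{2n-2}$ and sum, to get $c\sum_i\|u_i\|^{2n}\le b\sum_i\|u_i\|^{2n-2}$. Hölder's inequality gives $c\big(\sum_i\|u_i\|^{2n}\big)^{1/n}\le N^{1/n}b\le eb$. ∎

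We also need a local form of the velocity inequality used in [1,9]. By monotonicity of the local saddle operator, two solutions $z,z'$ satisfy, almost everywhere,

$$
\tfrac12\tfrac d{dt}|z_i-z_i'|^2+m|x_i-x_i'|^2+\langle x_i-x_i',(Q(x-x'))_i\rangle\le0. \tag{8}
$$

Take $z'=z(\cdot+h)$, integrate against a $C^1$ weight $\chi\ge0$, divide by $h^2$, and let $h\downarrow0$. Dominated convergence gives

$$
\Big[\tfrac12\chi|\dot z_i|^2\Big]_\tau^{t_1}+\int_\tau^{t_1}\chi\big(m|v_i|^2+\langle v_i,(Qv)_i\rangle\big)\,dt\le\tfrac12\int_\tau^{t_1}\dot\chi\,|\dot z_i|^2\,dt. \tag{9}
$$

This requires no assumption on the switching times of the projection. In the next two lemmas we combine (9) with the Lagrangian, in the manner of the mixed potential of Brayton and Moser [4]. Put

$$
\omega(t)=t-\tau+4/m,\qquad I_k=\{t:\ 2^k\le\omega(t)/\omega(\tau)<2^{k+1}\},\quad k\ge0 .
$$

**Lemma 4.** *For every $i$ and $k$,*

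$$
\int_{I_k}|v_i|\,dt\le C\sqrt n\,\min\big\{1,\ 2^{-k/2}(1+\lambda^*_{\max})\big\}.
$$

*Proof.* Let the reference point $\hat z$ be either $0$ or $z^*$. In both cases $\hat\lambda_i\ge0$, $g_i(\hat x_i)\le0$ and $\hat\lambda_i^\top g_i(\hat x_i)=0$. Define

$$
R=\max_i|z_i(\tau)-\hat z_i|,\qquad\rho=\max_i|\nabla_xL_i(\hat z_i)+(Q\hat x)_i| .
$$

Put $y=x-\hat x$, $\mu=\lambda-\hat\lambda$ and $\xi=\omega v$, and let

$$
\tilde L_i=L_i(z_i)-L_i(\hat z_i)+\langle(Q\hat x)_i,y_i\rangle,\qquad D_i=\tilde L_i-\mu_i^\top\dot\lambda_i .
$$

Then $v_i=-\nabla_x\tilde L_i-(Qy)_i$. The projection satisfies $\mu_i^\top\dot\lambda_i\le\mu_i^\top g_i(x_i)$, so strong convexity gives

$$
D_i\ge\tilde L_i(x_i,\hat\lambda_i)\ge-\rho^2/(2m). \tag{10}
$$

Fix $T\ge4/m$, and let $\psi=(1+\omega/T)^{-4}$. The integrals below run over $[\tau,\infty)$. They converge, and boundary terms at infinity vanish, because $z$ and $\dot z$ are bounded.

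We first treat the positions. Since $\tilde L_i(\hat x_i,\lambda_i)=\lambda_i^\top g_i(\hat x_i)\le0$, strong convexity gives $\langle\nabla_x\tilde L_i,y_i\rangle\ge\tilde L_i+\frac m2|y_i|^2$. Hence

$$
\tfrac12\tfrac d{dt}|z_i-\hat z_i|^2+\tfrac m2|y_i|^2+\langle y_i,(Qy)_i\rangle+D_i\le0 .
$$

As $\psi\le1$ is decreasing, it follows that

$$
\int\psi\Big(\tfrac m2|y_i|^2+\langle y_i,(Qy)_i\rangle+D_i\Big)dt\le\tfrac12R^2. \tag{11}
$$

We next treat the velocities. Since $g_i^\top\dot\lambda_i=|\dot\lambda_i|^2$, we have $\frac d{dt}\tilde L_i=|\dot\lambda_i|^2-|v_i|^2-\langle v_i,(Qy)_i\rangle$. Therefore

$$
\omega|\dot z_i|^2=2\omega|v_i|^2+\langle\xi_i,(Qy)_i\rangle-D_i+\tfrac d{dt}\big(\omega\tilde L_i-\tfrac12|\mu_i|^2\big).
$$

Insert this into (9) with $\chi=\psi\omega^2$, integrate by parts, and use $2\omega|v_i|^2\le\frac m2|\xi_i|^2$. The result is

$$
\int\psi\Big(\tfrac m2|\xi_i|^2+\langle\xi_i,(Q(\xi-y))_i\rangle+D_i\Big)dt\le\psi(\tau)E_i(\tau)+\int\dot\psi E_i\,dt, \tag{12}
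$$

where

$$
E_i=\tfrac12\omega^2|\dot z_i|^2-\omega\tilde L_i+\tfrac12|\mu_i|^2=\tfrac12|\xi_i|^2+\tfrac12|\omega\dot\lambda_i-\mu_i|^2-\omega D_i .
$$

The second expression shows that $\dot\psi E_i\le\vartheta\psi D_i$, where $\vartheta=4\omega/(T+\omega)\in[0,4]$. Together with Lemma 2 and (10), it also gives $E_i(\tau)\le C(n+R^2+\rho^2)$.

Add $n$ times (11) to (12). On the left, $\psi D_i$ then has the coefficient $n+1-\vartheta\ge0$, so (10) applies; also $\int\psi\,dt\le T$. In $\mathcal H=L^2(\psi\,dt;\mathbb R^d)^2$, set

$$
u_i=(\sqrt n\,y_i,\ \xi_i),\qquad S(a,b)=(0,\,-a/\sqrt n).
$$

The sum becomes

$$
\tfrac m2\|u_i\|^2+\langle u_i,(I+S)(Qu)_i\rangle\le Cn(1+R^2+\rho^2T).
$$

Since $\psi\ge1/16$ where $\omega\le T$, Lemma 3 yields

$$
\int_{\{t\ge\tau,\ \omega\le T\}}\omega^2|v_i|^2\,dt\le Cn(1+R^2+\rho^2T).
$$

For $\hat z=0$ we have $R,\rho\le C$, and the right side is at most $CnT$. For $\hat z=z^*$ we have $\rho=0$ and $R\le C+\lambda^*_{\max}$, and it is at most $Cn(1+\lambda^*_{\max})^2$. Take $T=2^{k+1}\omega(\tau)$ and apply Cauchy–Schwarz on $I_k$, where $\int_{I_k}\omega^{-2}dt\le C2^{-k}$. ∎

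**Lemma 5.** *We have $\displaystyle\int_\tau^\infty\omega\big(\|v\|^2+\langle v,Qv\rangle\big)\,dt\le CN$.*

*Proof.* Along (1), $\frac d{dt}\mathbf L=\|\dot\lambda\|^2-\|v\|^2$. Sum (9) over $i$ with $\chi=\omega\ge4/m$ to get

$$
\tfrac2m\|v(t_1)\|^2+\int_\tau^{t_1}\omega\Big(\tfrac{3m}4\|v\|^2+\langle v,Qv\rangle\Big)dt\le\tfrac2m\|\dot z(\tau)\|^2+\tfrac12\big[\mathbf L\big]_\tau^{t_1}.
$$

By Lemma 2, $\|\dot z(\tau)\|^2\le CN$ and $\mathbf L(z(\tau))\ge-CN$. Strong convexity and $v=-\nabla_x\mathbf L$ give

$$
\mathbf L(x,\lambda)\le\mathbf L(0,\lambda)+\frac{\|v\|^2}{2m}\le NM+\frac{\|v\|^2}{2m}.
$$

Use this at $t_1$, absorb the velocity term on the left, and let $t_1\to\infty$. ∎

We can now prove the main result.

**Theorem 1.** *Under Assumptions 1 and 2, for every connected undirected graph, all weights and every $\beta>0$, the positions in (1) converge to $x^*$, and*

$$
\frac1N\sum_i\ell_i\le C\sqrt{\ln N}, \tag{13}
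$$

$$
\max_i\ell_i\le60r\ln N+C\sqrt{\ln N}\,\min\Big\{\sqrt{1+N/\gamma},\ \ln(2+\lambda^*_{\max})\Big\}. \tag{14}
$$

*In particular, $\max_i\ell_i=O(\ln N)$ if $\gamma\ge N$ or $\lambda^*_{\max}=O(1)$, and $\max_i\ell_i\le C\ln^{3/2}N$ always.*

*Proof.* Lemma 2 covers $[0,\tau]$. Let $k_0=\lceil2\log_2(2+\lambda^*_{\max})\rceil$, so that $k_0\le C\ln N$ by Lemma 1. By Lemma 4, the intervals $I_k$ with $k\ge k_0$ contribute at most $C\sqrt n$ in total to each $\ell_i$.

On $I=\bigcup_{k<k_0}I_k$, Lemma 4 and Cauchy–Schwarz give, respectively,

$$
\int_I|v_i|\,dt\le Ck_0\sqrt n,\qquad\int_I|v_i|\,dt\le\sqrt{k_0}\Big(\int_\tau^\infty\omega|v_i|^2\,dt\Big)^{1/2}. \tag{15}
$$

The first bound proves (14) with the second entry of the minimum. Averaging the second bound over $i$ and using Lemma 5 proves (13).

Splitting $v$ into its average and its disagreement gives

$$
|v_i|^2\le\frac2N\|v\|^2+\frac2\gamma\langle v,Qv\rangle .
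$$

By Lemma 5, $\int_\tau^\infty\omega|v_i|^2dt\le C(1+N/\gamma)$, and (15) proves (14) with the first entry.

Finite length implies that $x(t)$ converges. Summing (8) with $z'=z^*$ shows that $\int_0^\infty\|x-x^*\|^2dt<\infty$, so the limit is $x^*$. ∎

*Remark 2.* Strong convexity cannot be replaced by convexity. Let $d=1$, $g_i(x)=x-1$, and $f_i(x)=-x$ on $[0,2]$. Then $x_i=1+\frac12\cos t$, $\lambda_i=1+\frac12\sin t$ solves (1) and has infinite length.

Without multipliers, convexity does suffice for scalar agents. Consider

$$
\dot x_i\in-\partial\phi_i(x_i)-(Qx)_i,\qquad x_i\in\mathbb R, \tag{16}
$$

where each $\phi_i$ is proper, lower semicontinuous and convex. This includes (1) without constraints. It also includes constraints enforced by projection, for which $\phi_i$ is $f_i$ plus the indicator of an interval.

**Theorem 2.** *If (16) has an equilibrium, then every locally Lipschitz solution on $[0,\infty)$ converges, and*

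$$
\sum_i\ell_i\le(1+60\ln N)\sum_i|x_i(\infty)-x_i(0)| .
$$

*Proof.* Let $x^*$ be any equilibrium and $y=x-x^*$. Then $\dot y=-Qy-\eta$, where $\eta_iy_i\ge0$ by monotonicity of $\partial\phi_i$.

We use the classical $L^1$ absorption estimate (cf. [6]). Put $s_i=\operatorname{sign}y_i$ if $y_i\ne0$, and $s_i=\operatorname{sign}\eta_i$ otherwise. Then $(s_j-s_k)(y_j-y_k)\ge0$ for all $j,k$. Also $\dot y_i=0$ almost everywhere on $\{y_i=0\}$. Hence, almost everywhere,

$$
\tfrac d{dt}\|y\|_1=-\langle s,Qy\rangle-\|\eta\|_1\le-\|\eta\|_1,
$$

and so $\int_0^\infty\|\eta\|_1dt\le\|y(0)\|_1$. Variation of constants gives

$$
\dot y(t)=-QP_ty(0)-\eta(t)+\int_0^tQP_{t-u}\eta(u)\,du .
$$

By Proposition 1(a), $\sum_i\ell_i\le(1+60\ln N)\|y(0)\|_1$.

Thus $x(t)$ converges, and $\dot x\to0$ along a sequence of times at which (16) holds. Since each $\partial\phi_i$ has a closed graph, $x(\infty)$ is an equilibrium. Choose $x^*=x(\infty)$. ∎

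## 4 Examples

Fix the graph, the initial data, and any costs and constraints satisfying our assumptions. By (6), in the rescaled time $\beta t$, the positions converge locally uniformly to those of linear consensus as $\beta\to\infty$. Length is invariant under time rescaling and lower semicontinuous under this convergence. Lower bounds for linear consensus therefore pass to (1) at high gain, whatever the costs and constraints.

**The worst agent.** Take a ring with unit weights, the topology simulated in [1], and fix a vertex $o$. Let $K=\lfloor\log_{36}(N/2)\rfloor$. For $0\le k<K$, place at $(-1)^k$ the agents whose graph distance from $o$ lies in $[36^k,36^{k+1})$. Place the others at $0$.

The walk on the ring is the image of the walk $Z_t$ on $\mathbb Z$. The latter satisfies $\mathbb EZ_t^2=2t$ and, by Fourier inversion,

$$
\mathbb P(Z_t=j)\le\frac1{2\pi}\int_{\mathbb R}e^{-4ts^2/\pi^2}ds\le\frac1{2\sqrt t}.
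$$

At $t_k=(6\cdot36^k)^2$, the probability that $|Z_{t_k}|\notin[36^k,36^{k+1})$ is therefore at most $\frac16+\frac1{18}$. Thus $(-1)^kx_o(t_k)\ge\frac59$, and

$$
\ell_o\ge\log_{36}(N/2)-2 .
$$

So the order $\ln N$ in (14) is sharp. Since $\ell_o\le\int_0^\infty\|Qp_t^o\|_1dt$, the order in Proposition 1(a) is sharp too. For $x(0)=\mathbf e_o$, this integral is the total distance travelled, while the total displacement is less than $2$. Hence Theorem 2 is also sharp in order.

**The mean.** Let $N=2^K$, and index the agents by the vertices $\epsilon\in\{\pm1\}^K$ of a cube. Give weight $b^l$ to the edges in direction $l$. Identifying $\mathbb R^2$ with $\mathbb C$, linear consensus has the solution

$$
x_\epsilon(t)=\prod_{l=1}^K\Big(1+\mathrm i\,\epsilon_lK^{-1/2}e^{-2b^lt}\Big),\qquad|x_\epsilon(0)|\le\sqrt e .
$$

As $b\to\infty$, the position at time $b^{-k-1/2}$ tends to $\prod_{l\le k}(1+\mathrm i\,\epsilon_lK^{-1/2})$, for $0\le k\le K$. Consecutive products differ by at least $K^{-1/2}$. Hence $\liminf_{b\to\infty}\ell_\epsilon\ge\sqrt{\log_2N}$ for every agent, and the order in (13) is sharp.

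**Comparison with multiplier exchange.** Logarithmic bounds do not hold for all optimal consensus protocols. The protocols of [18,19] add a term $-Q\nu$ to the position dynamics, with $\dot\nu=Qx$. Their high-gain limit is

$$
\dot x=-Qx-Q\nu,\qquad\dot\nu=Qx .
$$

With $\zeta=e^{\mathrm i\pi/3}$, the variable $u=x+\bar\zeta\nu$ solves $\dot u=-\zeta Qu$. The classical growth of complex-time heat kernels now applies.

On the unit-weight cube with $N=2^K$, the matrix $e^{-\zeta Q/2}$ is a tensor power. Its absolute row sums equal $c_0^K$, where

$$
c_0=\tfrac12\big(|1+e^{-\zeta}|+|1-e^{-\zeta}|\big)>2^{0.15}.
$$

With $\nu(0)=0$, a suitable $x(0)\in\{\pm1\}^N$ therefore gives $|u_o(\frac12)|\ge c_0^K/2$. Also $|\nu_o(\frac12)|\le K\max_{j,\,t\le1/2}|x_j(t)|$. So some agent travels at least $N^{0.15}/(2K+2)-1$.

In the worst case over networks, this supports the comparison made in [1]. The exchange protocols do, however, reach the exact optimum, which (1) in general only approximates.

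## 5 Conclusion

Under the relative-position protocol of [1], the worst-case mean distance travelled has order $\sqrt{\log N}$. The worst-case distance for a single agent has order $\log N$ at high gain or with bounded multipliers. Raising the gain to improve agreement cannot lengthen the paths beyond these bounds.

One case is not settled. When $\gamma$ is much smaller than $N$ and some equilibrium multiplier grows like a power of $N$, our bound for the worst agent is $O(\log^{3/2}N)$. We do not know whether it can be reduced to $O(\log N)$.

## References

1. Adibzadeh, A., Zamani, M., Suratgar, A.A., Menhaj, M.B.: Constrained optimal consensus in dynamical networks. arXiv preprint (2018)
2. Benjamini, I., Duminil-Copin, H., Kozma, G., Yadin, A.: Disorder, entropy and harmonic functions. Ann. Probab. 43 (2015)
3. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. 362 (2010)
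4. Brayton, R.K., Moser, J.K.: A theory of nonlinear networks I. Quart. Appl. Math. 22 (1964)
5. Brézis, H.: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland (1973)
6. Brézis, H., Strauss, W.A.: Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan 25 (1973)
7. Chazelle, B.: The total $s$-energy of a multiagent system. SIAM J. Control Optim. 49 (2011)
8. Cherukuri, A., Mallada, E., Cortés, J.: Asymptotic convergence of constrained primal-dual dynamics. Systems Control Lett. 87 (2016)
9. Feijer, D., Paganini, F.: Stability of primal-dual gradient dynamics and applications to network optimization. Automatica 46 (2010)
10. Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. J. Mach. Learn. Res. 22 (2021)
11. Gurel-Gurevich, O., Nachmias, A., Sachdeva, S.: A tight bound on localization of electrical flows. Preprint (2026)
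12. Hendrickx, J.M., Tsitsiklis, J.N.: Convergence of type-symmetric and cut-balanced consensus seeking systems. IEEE Trans. Automat. Control 58 (2013)
13. Holding, T., Lestas, I.: Stability and instability in saddle point dynamics, Part II: The subgradient method. arXiv:1707.07351
14. Le Merdy, C., Xu, Q.: Strong $q$-variation inequalities for analytic semigroups. Ann. Inst. Fourier 62 (2012)
15. Liskevich, V.A., Perelmuter, M.A.: Analyticity of submarkovian semigroups. Proc. Amer. Math. Soc. 123 (1995)
16. Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata 38 (1991)
17. Ryu, E.K.: Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651 (2026)
18. Wang, J., Elia, N.: A control perspective for centralized and distributed convex optimization. Proc. IEEE CDC-ECC (2011)
19. Yi, P., Hong, Y., Liu, F.: Distributed gradient algorithm for constrained optimization with application to load sharing in power systems. Systems Control Lett. 83 (2015)
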